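# The Pareto Frontier of Non-stationary Experiments under Linear and Polynomial Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment whose outcomes follow a time trend must estimate a moving treatment effect while limiting regret. For two arms with linear trends, Simchi-Levi, Wang and Zheng showed that a regret budget $R\ge\sqrt T$ permits an $\ell_1$ error of order $R^{-1/4}$, up to logarithmic factors. We determine the frontier up to constant factors for any number $K$ of arms, any fixed trend degree $d$, and every linear functional of the effect. One design attains it for all functionals at once.

For linear trends, the least feasible regret has order $\sqrt{KT}+K^2$. With two arms, we find the sharp constant of the $\ell_1$ error and reduce the slope error from $R^{-3/4}$ to the optimal $(R\min\{R,T\})^{-1/2}$. For $d\ge2$, regret of order $\sqrt T$ is impossible. The two-armed minimax regret has order $T^{2/3}(\log T)^{1/6}$ for quadratic trends, $T^{6/5}(\log T)^{1/5}$ for cubic trends, and $T^{d(d-1)/(2d-1)}$ for $d\ge4$.

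## 1 Introduction

Clinical trials and online experiments inform decisions that take effect after the experiment ends. Consider a trial of drugs that are losing efficacy to resistance at different speeds. A health authority needs to know how fast the differences between the drugs are changing and how large they will be at deployment. It also owes the participants good treatment during the trial.

Simchi-Levi, Wang and Zheng [1] formalized this conflict for two arms whose means are linear in time. Their main result (Theorem 5 there) says that regret $\widetilde O(T^\beta)$, with $1/2\le\beta\le2$, allows an $\ell_1$ coefficient error of $\widetilde\Theta(T^{-\beta/4})$. Their design, L-EOFU, estimates the effect from an initial exploration phase.

The $\ell_1$ error is dominated by the intercept, which is the effect at time zero. It therefore does not tell us *how well the slope, or the effect at deployment, can be estimated within a regret budget*. A second question is *which budgets are feasible at all* when there are more arms or the trends are curved. We answer both.

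### 1.1 Main results and contribution

**The feasible budgets.** We determine the minimax regret up to constant factors for all $K$ and $d$, including the exact power of $\log T$ (Theorem 3). Already for two quadratic trends it is polynomially larger than $\sqrt T$.

**The frontier for every target.** For every budget above a constant multiple of the minimax regret, we determine the minimax error of every linear functional of the effect (Theorem 4). Coefficients of order below $d/2$ should be measured early, and those of order above $d/2$ late.

**The sharp constant.** In the model and loss of [1], we identify the leading constant whenever $\sqrt T\ll R\ll T^2$ (Theorem 5). In this range, L-EOFU asymptotically spends at least 128 times the regret necessary for its accuracy.

The table compares the results for $K=2$ and $d=1$. Here $S$ bounds the coefficients and $\sigma$ is the noise level. Every entry in the last column has a matching lower bound.

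| | L-EOFU [1] | This work |
|---|---|---|
| Least regret | $\widetilde O(\sqrt T)$ | $\Theta(\sqrt T)$ |
| $\ell_1$ error | $\widetilde\Theta(R^{-1/4})$ | $(1+o(1))\sqrt{2/\pi}\,\sigma(S/R)^{1/4}$ |
| Order of the slope error | $R^{-3/4}$ | $(R\min\{R,T\})^{-1/2}$ |
| Budget for consistency at time $T$ | $R\gg T^{4/3}$ | $R\gg T$ |

### 1.2 Literature Review

**Experiments under non-stationarity.** The closest work is [1]. Its journal version [2] also treats higher-order trends, time-varying noise and asymptotic normality. We have not had access to the full text of [2], so our quantitative comparisons refer to [1]. Sahu and Wells [3] find, up to logarithms, the regret needed to maintain confidence intervals for bounded means under Hölder drift. Like them and [1], we reserve predetermined rounds for inference.

**Regret and inference.** Simchi-Levi and Wang [4] established the stationary trade-off. Ma, Cai and Wei [5] treat general linear functionals in stationary bandits. Our Lemma 2 follows the same principle of pricing information in units of regret.

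**Decision-making under non-stationarity.** Piecewise polynomial and smooth means have been studied as bounded functions of $t/T$ [6, 7]. The regret exponents found here arise from the growing means of the model in [1]. For general linear contextual bandits, a factor $\sqrt{\log T}$ is unavoidable [8], so removing it requires the structure of linear trends.

**Borrowed ideas.** We use optimism and the elliptical potential argument [9], and successive elimination [10]. Our linear-trend index tolerates a small underestimation, as MOSS does [11]. Its confidence level depends on the width, as in [8], and it constrains residuals at many scales, as in [12]. Sampling at the ends of the design range is classical [13]. The regret lower bound uses a change of measure in the manner of [14].

## 2 Experimental Design with Polynomial Trends

### 2.1 Formulation

There are $K\ge2$ arms and $T$ rounds. In round $t$, a policy uses the history to choose $A_t$ and observes $r_t(A_t)$, where

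$$r_t(a)=\mu_a(t)+\varepsilon_{a,t},\qquad \mu_a(t)=\theta_a^\top\phi(t),\qquad \phi(t)=(1,t,\dots,t^d)^\top,\qquad \|\theta_a\|_2\le S.$$

The noise is independent across rounds, identically distributed within each arm, centered and $\sigma$-sub-Gaussian. These instances form the class $\mathcal E_d$, where $d\ge1$. The model of [1] is the case $K=2$, $d=1$.

The designer knows $K,T,d,S,\sigma$. Constants $c,C$, and those implicit in $\asymp$, depend only on $d,S,\sigma$. We assume throughout that $T\ge C_0K$ for a sufficiently large such constant $C_0$.

Let $a_t^*$ be an optimal arm at time $t$, and let $\Delta_a(t)=\mu_{a_t^*}(t)-\mu_a(t)$. The regret is $\mathcal R=\sum_t\Delta_{A_t}(t)$. Let $\Pi(R)$ be the set of policies with $\sup_{\nu\in\mathcal E_d}\mathbb E_\nu\mathcal R\le R$.

The dynamic effect of arm $a$ against arm $b$ is $\theta_{ab}=\theta_a-\theta_b$. For $v\in\mathbb R^{d+1}$, define

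$$\mathcal M_v(R)=\inf_{\pi\in\Pi(R),\,\hat\theta}\ \sup_{\nu\in\mathcal E_d}\ \max_{a\ne b}\ \mathbb E_\nu\big|v^\top(\hat\theta_{ab}-\theta_{ab})\big|.$$

The choice $v=\phi(t)$ gives the effect at time $t$, which may exceed $T$. Define $\mathcal M_{\ell_1}(R)$ in the same way with the loss $\|\hat\theta_{ab}-\theta_{ab}\|_1$.

To state the regret rate, put $L=1$ if $K=2$ and $d\ge4$, and $L=\log T$ otherwise. Let

$$H=(T^d\sqrt L)^{1/(2d-1)},\qquad \rho=H^{d-1}=\sqrt L\,(T/H)^d,\qquad R^*=\sqrt{KT}+K^{d+1}+K\rho. \tag{1}$$

To state the estimation rates, for $K^{d+1}\le R\le T^{d+1}$ and $0\le j\le d$ let

$$\tau_0=R^{1/(d+1)},\qquad \tau_1=\min\{T,(R/K)^{1/d}\},\qquad e_j(R)=\sqrt{K/R}\,\min_{i\in\{0,1\}}\tau_i^{\,d/2-j}. \tag{2}$$

Note that $K\le\tau_0\le\tau_1\le T$ and $e_j\le e_0=\sqrt{K/\tau_0}\le1$.

### 2.2 Design of Experiments with Polynomial Trends

Our design, *Screening, Probing and Optimism over Time* (SPOT), takes a budget parameter $B\in[K^{d+1},T^{d+1}]$.

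A *scale* is a number $h\in\{K,2K,4K,\dots\}$. *Stage* $h$ consists of the rounds in $((d+1)h,\,2(d+1)h]$. For $1\le s\le h$, the *probe* $(h,s)$ plays the arm $a\equiv s\pmod K$ in the rounds

$$s+ih,\qquad i=d+1,\dots,2d+1.$$

The probes of scale $h$ partition stage $h$. The *fit* of a probe is the polynomial of degree at most $d$ that interpolates its outcomes.

Compute $\tau_0,\tau_1$ from (2) with $R=B$. For $i=0,1$, let $h_i$ be the largest scale not exceeding $\min\{\tau_i,T/(2d+2)\}$, and let

$$n_i=\min\{h_i/K,\ \lfloor B/(K\tau_i^d)\rfloor\}.$$

Put $\gamma=\sqrt{\log T}$, and let $C_1$ be the constant fixed in Appendix B.1.

---

**Algorithm 1: SPOT($B$)**

1. Play the arms cyclically for $(d+1)K$ rounds. Declare all arms active.
2. In each stage $h=K,2K,\dots$, until round $T$, do the following.
   - **Measurement.** If $h=h_i$, run the probes $(h,s)$ with $s\le n_iK$, whether or not their arms are active.
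   - **Screening.** If $h\le\max\{H,K\}$, run the probe $(h,a)$ for every active arm $a$. At the end of the stage, deactivate each arm whose fitted coefficient of $t^d$ is more than $2C_1\gamma h^{-d}+2dS/h$ below the largest one among active arms.
   - **Optimism.** In every other round, called a *free round*, play an active arm with the largest index $U_a(t)$.
3. Let $\hat\theta_{a,j}$ be the average $j$th coefficient of the $n_i$ measurement fits of arm $a$ at scale $h_i$. Use $i=0$ for $j\le d/2$ and $i=1$ for $j>d/2$. Output $\hat\theta_{ab}=\hat\theta_a-\hat\theta_b$.

When $K=2$ and $d\ge4$, one further test follows the last screening (Appendix B.4).

---

**The index for $d\ge2$.** Let $V_{a,t}=I+\sum_{s<t:A_s=a}\phi(s)\phi(s)^\top$, and let $\bar\theta_{a,t}$ be the corresponding ridge estimate. We use the standard index

$$U_a(t)=\bar\theta_{a,t}^\top\phi(t)+C_1\gamma\|\phi(t)\|_{V_{a,t}^{-1}}.$$

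**The index for $d=1$.** Put $m=T/K$ and $\epsilon=\sigma/\sqrt m$. Number the pulls of arm $a$ consecutively. A *block* is a set $\Gamma=\{(i-1)n+1,\dots,in\}$ of pull numbers, with $i\ge1$ and $n\in\{1,2,4,\dots\}$. Its tolerance is

$$\lambda(\Gamma)=(m/n)^{3/5}(1+in/m)^{1/5}.$$

Let $\bar t_\Gamma$ and $\bar r_\Gamma$ be its average time and average outcome. Below, $p$ ranges over affine functions and $\Gamma$ over the blocks of arm $a$ completed before round $t$:

$$\hat\mu_{a,t}\in\arg\min_p\max_\Gamma\frac{|\bar r_\Gamma-p(\bar t_\Gamma)|}{\lambda(\Gamma)},\qquad w_a(t)=\max\{p(t):|p(\bar t_\Gamma)|\le\lambda(\Gamma)\text{ for all }\Gamma\}. \tag{3}$$

Both are linear programs. The index is $U_a(t)=\hat\mu_{a,t}(t)+\epsilon\,w_a(t)^{10/9}$.

**Theorem 1.** *On every instance, the estimator of SPOT($B$) is unbiased, and $\hat\theta_{a,j}-\theta_{a,j}$ is $Ce_j(B)$-sub-Gaussian. Hence, for all $a,b,v$,*

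$$\mathbb E|v^\top(\hat\theta_{ab}-\theta_{ab})|\le C\sum_{j=0}^d|v_j|\,e_j(B).$$

To see why two measurement stages suffice, note that near time $\tau$ the budget buys about $B/(K\tau^d)$ observations per arm. These estimate the $j$th coefficient with error about $\sqrt{K/B}\,\tau^{d/2-j}$, which is monotone in $\tau$.

**Theorem 2.** *On every instance, SPOT($B$) satisfies $\mathbb E\mathcal R\le C_2(R^*+B)$, for a constant $C_2\ge1$.*

The term $\rho$ balances two costs. An arm that becomes competitive late may trail by about $t^{d-1}$ until then, so probing it up to time $h$ costs about $h^{d-1}$. Stopping at time $h$ leaves an extrapolation error of about $(T/h)^d$, which is paid when the arm is tried again.

### 2.3 Optimality of The Design

We first show that no policy avoids these costs.

**Lemma 1 (Regret Lower Bound).** *Every policy satisfies $\sup_{\nu\in\mathcal E_d}\mathbb E_\nu\mathcal R\ge cR^*$.*

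Combining Lemma 1 with Theorem 2 at $B=K^{d+1}$ locates the end of the frontier.

**Theorem 3 (Optimal Regret).** *The minimax regret is of order $R^*$. Explicitly,*

$$\inf_\pi\sup_{\nu\in\mathcal E_d}\mathbb E_\nu\mathcal R\asymp
\begin{cases}
\sqrt{KT}+K^2,& d=1,\\[2pt]
T^{\frac{d(d-1)}{2d-1}},& K=2,\ d\ge4,\\[2pt]
K\,T^{\frac{d(d-1)}{2d-1}}(\log T)^{\frac{d-1}{4d-2}}+K^{d+1},&\text{otherwise}.
\end{cases}$$

The next bound applies even to designs tailored to a single target $v$.

**Lemma 2.** *For $K^{d+1}\le R\le T^{d+1}$ and every $v$, we have $\mathcal M_v(R)\ge c\sum_j|v_j|e_j(R)$.*

**Theorem 4 (Pareto Optimal Design).** *Let $2C_2R^*\le R\le T^{d+1}$. Then, for every $v\in\mathbb R^{d+1}$,*

$$\mathcal M_v(R)\asymp\sum_{j=0}^d|v_j|\,e_j(R),\qquad\text{and}\qquad \mathcal M_{\ell_1}(R)\asymp\sqrt K\,R^{-1/(2d+2)}.$$

*The single design SPOT($R/(2C_2)$) belongs to $\Pi(R)$ and attains all these rates. For $R<cR^*$, the class $\Pi(R)$ is empty.*

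*Proof.* Theorem 2 gives membership in $\Pi(R)$. Theorem 1 gives the upper bounds, since $e_j(R/(2C_2))\asymp e_j(R)$ and $e_j\le e_0$. Lemma 2 gives the lower bounds, with $v=(1,0,\dots,0)$ for the $\ell_1$ loss. The last claim is Lemma 1. ∎

Taking $K=2$ and $d=1$ recovers Theorem 5 of [1] without logarithmic factors. It also shows that the minimax error for the effect at any time $t\ge0$ has order

$$R^{-1/4}+\frac{t}{\sqrt{R\min\{R,T\}}}.$$

For the $\ell_1$ loss in this setting, a modified measurement schedule gives the exact asymptotics.

**Theorem 5 (Sharp Constant).** *Let $K=2$ and $d=1$. If $T\to\infty$, $R/\sqrt T\to\infty$ and $R/T^2\to0$, then*

$$\mathcal M_{\ell_1}(R)=(1+o(1))\sqrt{2/\pi}\;\sigma\,(S/R)^{1/4}.$$

For comparison, run L-EOFU with $N$ exploration rounds on $\mu_1(t)=St$, $\mu_2(t)=-St$, with $\mathcal N(0,\sigma^2)$ noise. Exploration costs $(1+o(1))SN^2/2$. The least squares variances of the intercept and slope of the effect are asymptotically $16\sigma^2/N$ and $48\sigma^2/N^3$. The slope error is thus of order at least $R^{-3/4}$. Theorem 5 reaches the same $\ell_1$ error with regret $(1+o(1))S(N/16)^2$, which is smaller by a factor of 128.

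## 3 Discussion

Our guarantees concern expected regret and require the horizon, the degree and the bounds $S,\sigma$ to be known. The constants are uniform in $K,T,R$ and $v$, but we have not optimized their dependence on $d$. The sharp constant is proved only for two linear trends under $\ell_1$ loss. Sharp constants in the other cases, instance-dependent frontiers and misspecified trends are left for future work.

## 4 Conclusion

We have determined, up to constant factors, which regret budgets are feasible under polynomial trends and how accurately each linear functional of the effect can be estimated within them. Two measurement stages serve all targets. Linear trends with a fixed number of arms allow the stationary $\sqrt T$ regret, while every higher degree forces a polynomially larger one.

## References

[1] D. Simchi-Levi, C. Wang and Z. Zheng. Non-stationary experimental design under linear trends. *NeurIPS*, 2023.

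[2] D. Simchi-Levi, C. Wang and Z. Zheng. Nonstationary experimental design under structured trends. *Management Science*, doi:10.1287/mnsc.2023.03329.

[3] S. Sahu and M. T. Wells. The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982, 2026.

[4] D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*, 2023.

[5] W. Ma, T. T. Cai and Y. Wei. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

[6] A. G. Manegueu, A. Carpentier and Y. Yu. Generalized non-stationary bandits. arXiv:2102.00725, 2021.

[7] S. Jia, Q. Xie, N. Kallus and P. I. Frazier. Smooth non-stationary bandits. arXiv:2301.12366, 2023.

[8] Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

[9] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

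[10] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[11] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[12] P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29, 2001.

[13] G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23, 1952.

[14] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A. Proof of Theorem 1

Divide the times of a probe $(h,s)$ by $h$. The resulting nodes are bounded and have unit spacing. Their Vandermonde matrix has bounded entries and a fixed nonzero determinant, so its inverse is bounded. Hence

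$$\sum_{t\in\text{probe}}\phi(t)\phi(t)^\top\succeq c\,\mathrm{diag}(1,h^2,\dots,h^{2d}). \tag{4}$$

For the same reason, the error of the $j$th fitted coefficient is a fixed linear combination of $d+1$ noise variables with weights $O(h^{-j})$. It is therefore centered and $Ch^{-j}$-sub-Gaussian.

Since $B^{1/(d+1)}\le\tau_i\le(B/K)^{1/d}$, we have $1\le B/(K\tau_i^d)\le\tau_i/K$. Together with $h_i\asymp\tau_i$, this gives

$$n_i\asymp B/(K\tau_i^d). \tag{5}$$

The measurement probes at one scale are disjoint and predetermined. The average of $n_i$ fits is thus unbiased, with sub-Gaussian parameter $Ch_i^{-j}/\sqrt{n_i}\le C\sqrt{K/B}\,\tau_i^{d/2-j}$ in coordinate $j$. Step 3 selects the index $i$ that minimizes the last expression. ∎

## Appendix B. Proof of Theorem 2

Every gap satisfies $\Delta_a(t)\le Ct^d$. By (5), the measurement probes cost at most $C\sum_iKn_i\tau_i^d\le CB$. We show that all other rounds cost at most $CR^*$ in expectation. The argument does not depend on which non-screening rounds are reserved for measurement, or on the arms played in them.

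### B.1 Screening

Define the fit of every probe contained in $[T]$ from the potential outcomes, whether or not the probe is run. Let $G$ be the event that:

- for every such probe $(h,s)$ and every $j$, the $j$th fitted coefficient has error at most $C_1\gamma h^{-j}$;
- $\|\bar\theta_{a,t}-\theta_a\|_{V_{a,t}}\le C_1\gamma$ for all $a$ and $t\le T$.

Theorem 2 of [9] states that, for a fixed arm, with probability at least $1-\delta$,

$$\|\bar\theta_{a,t}-\theta_a\|_{V_{a,t}}\le\sigma\sqrt{2\log(\det(V_{a,t})^{1/2}/\delta)}+S\quad\text{for all }t.$$

Here $\log\det V_{a,t}\le C\log T$. There are at most $T$ arms and at most $T$ probes. By a union bound, we can fix $C_1$ so that $\mathbb P(G^c)\le T^{-d-1}$. Since $\mathcal R\le CT^{d+1}$, the event $G^c$ contributes $O(1)$. From now on we work on $G$.

Suppose $a$ is deactivated at scale $h$. Then some arm $b$ has $\theta_{b,d}-\theta_{a,d}>2dS/h$, so for $t\ge h$,

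$$\mu_b(t)-\mu_a(t)>2dS\,t^d/h-2dS\,t^{d-1}\ge0.$$

Thus $a_t^*$ is always active at time $t$. Conversely, if $a$ and $b$ both survive the screening at scale $h$, then

$$|\theta_{a,d}-\theta_{b,d}|\le4C_1\gamma h^{-d}+2dS/h. \tag{6}$$

Taking $b=a_t^*$ shows that every survivor satisfies

$$\Delta_a(t)\le C(\gamma+h^{d-1})\quad\text{throughout stage }2h. \tag{7}$$

The first $2(d+1)K$ rounds contain no free rounds and cost at most $CK^{d+1}$. By (7), all later screening probes cost at most $CK(\gamma\log T+\rho)$. This is at most $CR^*$, because $K\gamma\log T\le K^2+\log^3T$. It remains to bound the cost of the free rounds.

### B.2 Free rounds for linear trends

Let $d=1$. Then $H\ge T$, so every stage is screened. By (7), each free round costs at most $C\gamma$.

**Step 1: one noise parameter per arm.** The noise values in successive pulls of arm $a$, continued by independent copies, form an i.i.d. sequence. Let $\bar\xi_{a,\Gamma}$ denote its block averages, and define

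$$Z_a=\max\Big\{1,\ \sup_\Gamma\frac{2|\bar\xi_{a,\Gamma}|}{\epsilon\lambda(\Gamma)}\Big\}.$$

For the $i$th block of size $n$, put $x=n/m$. The sub-Gaussian moment bound gives

$$\mathbb E\big|\bar\xi_{a,\Gamma}/(\epsilon\lambda(\Gamma))\big|^{20}\le Cx^2(1+ix)^{-4}.$$

Summing over $i\ge1$ gives at most $C\min\{x,x^{-2}\}$. Summing over dyadic $n$ then gives $\mathbb EZ_a^{20}\le C$.

Since $\bar r_\Gamma=\mu_a(\bar t_\Gamma)+\bar\xi_{a,\Gamma}$, the minimality in (3) implies $|(\hat\mu_{a,t}-\mu_a)(\bar t_\Gamma)|\le\epsilon Z_a\lambda(\Gamma)$ for all completed blocks. Hence $g_a(t):=(U_a(t)-\mu_a(t))/\epsilon$ satisfies

$$|g_a(t)-w_a(t)^{10/9}|\le Z_aw_a(t).$$

Dropping the arguments, we obtain for every $y\ge1$:

$$g\ge-Z^{10};\qquad g\ge y\ \Rightarrow\ w\ge\frac{y^{9/10}}{2Z};\qquad g\le14y\ \Rightarrow\ w\le(2Z)^9y^{9/10}. \tag{8}$$

For the first claim, treat $w\ge Z^9$ and $w<Z^9$ separately. For the second, one of $w^{10/9}$ and $Zw$ is at least $y/2$. For the third, $w>(2Z)^9$ implies $w^{10/9}\le2g\le28y$.

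**Step 2: levels.** In a free round, $U_{A_t}(t)\ge U_{a_t^*}(t)$. By (8),

$$\Delta_{A_t}(t)\le\epsilon\big(g_{A_t}(t)+Z_{a_t^*}^{10}\big).$$

For $y=1,2,4,\dots$, let $\mathcal T_y$ be the set of free rounds with $y\le g_{A_t}(t)<2y$ and $Z_{a_t^*}^{10}\le y$. A free round outside all these sets costs at most $3\epsilon Z_{a_t^*}^{10}$. Since $a_t^*$ is deterministic, such rounds cost at most $C\epsilon T\le C\sqrt{KT}$ in expectation.

For $t\in\mathcal T_y$, the choice of the largest index gives

$$\Delta_{A_t}(t)\le3\epsilon y,\qquad g_a(t)\le\Delta_a(t)/\epsilon+2y\quad\text{for every active }a. \tag{9}$$

The second inequality controls arms that are not played. It will give many arms a common reference time, which avoids a factor $\log K$.

**Step 3: a partition of time.** Fix $y$ and put $u=y^{9/10}$. Each $\Delta_a$ is convex, so the windows $\mathcal W_a=\{t\in[T]:\Delta_a(t)\le3\epsilon y\}$ are intervals. They cover $[T]$.

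Partition $[T]$ greedily into intervals $J$. Each $J$ starts at the first uncovered round and ends at the furthest right endpoint of a window containing that round. Then each $J$ lies in one window. Each window meets at most two intervals, because a window containing the first round of $J$ ends within $J$.

Fix $J\subseteq\mathcal W_b$, with last round $z$. Split it into the pieces

$$Q_i=\{t\in J:2^i\le z-t+1<2^{i+1}\},\qquad i\ge0.$$

Fix a piece $Q$ that meets $\mathcal T_y$, and let $s$ be the first round of $\mathcal T_y\cap Q$. Suppose arm $a$ is played at some $t\in\mathcal T_y\cap Q$. Then $t-s\le z-t$, so $2t-s\in J$.

The affine function $D=\mu_a-\mu_b$ satisfies $D(t)\ge-3\epsilon y$ and $D(2t-s)\le3\epsilon y$. Therefore $D(s)=2D(t)-D(2t-s)\ge-9\epsilon y$, and $\Delta_a(s)\le12\epsilon y$. Arm $a$ is active at $s$, so (9) and (8) yield

$$w_a(s)\le(2Z_a)^9u. \tag{10}$$

**Step 4: counting pulls.** Let $N_a$ be the total number of pulls of $a$, and put $\eta_a=\frac14(2Z_a)^{-10}$. Let $k_a$ be the least element of $\{1,2,4,\dots\}$ with

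$$(m/k_a)^{3/5}(1+N_a/m)^{1/5}\le u/(8Z_a).$$

We claim that, for $x>0$, the interval $[s+x,\,s+(1+\eta_a)x]$ contains at most $2k_a$ rounds of $\mathcal T_y\cap Q$ in which $a$ is played.

Suppose there are more, and let $t$ be the last one. The earlier pulls of $a$ in this interval have consecutive numbers, and there are at least $2k_a$ of them. They therefore contain a block $\Gamma$ of size $k_a$, and $\lambda(\Gamma)\le u/(8Z_a)$.

Any $p$ feasible for $w_a(t)$ in (3) is also feasible for $w_a(s)$, and so is $-p$. Since

$$p(t)=p(\bar t_\Gamma)+\frac{t-\bar t_\Gamma}{\bar t_\Gamma-s}\big(p(\bar t_\Gamma)-p(s)\big),$$

inequality (10) gives

$$w_a(t)\le(1+\eta_a)\frac{u}{8Z_a}+\eta_a(2Z_a)^9u<\frac{u}{2Z_a}.$$

This contradicts (8), because $g_a(t)\ge y$. The claim follows.

Consequently, each interval $[s+x,s+2x]$ contains at most

$$\Lambda_J=\sum_{a:\,\mathcal W_a\cap J\ne\emptyset}2k_a\lceil1/\eta_a\rceil$$

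rounds of $\mathcal T_y\cap Q$. Hence

$$|\mathcal T_y\cap Q|\le1+\sum_{l\ge0:\,2^l\le|Q|}\min\{2^l,\Lambda_J\}\le C\Lambda_J^{3/4}|Q|^{1/4}.$$

Nonempty pieces satisfy $|Q_i|\le2^i\le|J|$, so $|\mathcal T_y\cap J|\le C\Lambda_J^{3/4}|J|^{1/4}$. By Hölder's inequality,

$$|\mathcal T_y|\le C\Big(\sum_J\Lambda_J\Big)^{3/4}T^{1/4}.$$

**Step 5: summation.** Each window meets at most two intervals $J$, so the definition of $k_a$ gives

$$\sum_J\Lambda_J\le C\sum_aZ_a^{12}\big[1+my^{-3/2}(1+N_a/m)^{1/3}\big].$$

Young's inequality gives $Z_a^{12}(1+N_a/m)^{1/3}\le Z_a^{18}+1+N_a/m$. Also $\sum_a(1+N_a/m)=2K$. Thus $\mathbb E\sum_J\Lambda_J\le C(K+Ty^{-3/2})$, and Jensen's inequality yields

$$\mathbb E\big[\mathbf 1_G|\mathcal T_y|\big]\le C\big(K^{3/4}T^{1/4}+Ty^{-9/8}\big).$$

The first two pulls of each arm ensure $w_a(t)\le CT^2$. If $\max_aZ_a\le T$, only levels $y\le CT^3$ occur. The opposite event has probability at most $CKT^{-20}$ and contributes $O(1)$.

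Each round of $\mathcal T_y$ costs at most $\min\{3\epsilon y,C\gamma\}$. The total expected cost is therefore at most

$$C\epsilon T\sum_yy^{-1/8}+CK^{3/4}T^{1/4}\log^{3/2}T\le C(\sqrt{KT}+K^2).$$

The last step uses $K^{3/4}T^{5/12}=(\sqrt{KT})^{5/6}(K^2)^{1/6}$.

### B.3 Free rounds for higher degrees

Let $d\ge2$ and $\omega_t=\|\phi(t)\|_{V_{A_t,t}^{-1}}$. By optimism, a free round costs at most $2C_1\gamma\omega_t$. The matrix determinant lemma gives

$$\sum_{t\le T}\log(1+\omega_t^2)=\sum_a\log\det V_{a,T+1}\le CK\log T.$$

Put $W=C\rho/\gamma$. Since $\rho\ge T^{2/3}$, we have $W\ge\sqrt T$. For $\omega\le1$, we have $\omega^2\le2\log(1+\omega^2)$. For $1\le\omega\le W$, we have $\omega\le CW\log(1+\omega^2)/\log T$, because $\omega/\log(1+\omega^2)$ is eventually increasing.

Apply Cauchy–Schwarz to the terms with $\omega_t\le1$. The free rounds with $\omega_t\le W$ then cost at most

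$$C\gamma\big(\sqrt{KT\log T}+KW\big)\le CK\rho. \tag{11}$$

By (4), an arm that has completed a probe of scale $h$ satisfies

$$\|\phi(t)\|_{V_{a,t}^{-1}}\le C(1+t/h)^d. \tag{12}$$

At a free round $t$, every active arm has completed a probe of scale at least $c\min\{t,H\}$. So $\omega_t\le C(T/H)^d=C\rho/\sqrt L$. When $L=\log T$, the bound (11) therefore covers all free rounds.

### B.4 Two arms and degree at least four

Here $L=1$ and $H=T^{d/(2d-1)}$. Let $h\asymp H$ be the last screened scale. The free rounds up to the end of stage $h$ are covered by (11) and (12). If only one arm survives, later free rounds cost nothing.

Suppose both survive. Let $D=\theta_1-\theta_2$, and let $\tilde D$ be the difference of the two screening fits at scale $h$. Put

$$X=|D_{d-1}|+h|D_d|,\qquad \tilde X=|\tilde D_{d-1}|+h|\tilde D_d|.$$

On $G$, we have $|\tilde X-X|\le C\gamma h^{1-d}\le1/(2\gamma)$. The design now tests $\tilde X$.

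**If $\tilde X\le1/\gamma$,** it continues with the index and adds the probes $(h',1)$ and $(h',2)$. Here $h'$ is the least scale that is at least $\gamma^{1/d}h$. These probes cost at most

$$C(\gamma h^{d-2}+X\gamma h^{d-1})\le C\rho.$$

By (12), $\omega_t\le C\gamma$ in free rounds until stage $h'$ ends, and $\omega_t\le C(T/h')^d\le C\rho/\gamma$ afterwards. So (11) covers all free rounds.

**If $\tilde X>1/\gamma$,** it plays arm 1 in a later free round exactly when $\tilde D^\top\phi(t)\ge0$. Define

$$F(t)=t^{-d}D^\top\phi(t)=D_d+D_{d-1}/t+O(t^{-2}).$$

A suboptimal choice at time $t\ge h$ requires $|D^\top\phi(t)|\le|(\tilde D-D)^\top\phi(t)|$, and hence $|F(t)|\le C\gamma h^{-d}$.

If such a choice occurs, then $h|D_d|\le|D_{d-1}|+C/h$. Since $X\ge1/(2\gamma)$, it follows that $|D_{d-1}|\ge1/(5\gamma)$. Now $F'(t)=-t^{-2}(D_{d-1}+O(1/t))$, so on $[h,T]$ the derivative has constant sign and $|F'|\ge c/(\gamma T^2)$.

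Any two suboptimal choices are thus at distance at most $C\gamma^2T^2h^{-d}$. This is less than 1, because $d^2/(2d-1)>2$. So there is at most one such choice. Its cost is at most $\sum_j|\tilde D_j-D_j|T^j$, whose expectation is at most $C(T/h)^d\le C\rho$ by Appendix A.

This completes the proof of Theorem 2. ∎

## Appendix C. Proofs of the Lower Bounds

We use standard Gaussian noise and coefficient vectors of norm at most 2. Multiplying all outcomes by $\min\{\sigma,S/2\}$ places these instances in $\mathcal E_d$ and changes only the constants.

**Lemma 3.** *Let $\nu'$ be obtained from $\nu$ by adding $\delta(t)$ to the mean of arm $a$. Let $E$ be an event determined by the first $s$ rounds and the internal randomization. If $\sum_{t\le s:A_t=a}\delta(t)^2\le I$ on $E$, then $\mathbb P_{\nu'}(E)\ge e^{-I}\mathbb P_\nu(E)^2$.*

*Proof.* Under $\nu$, let $M=\sum\delta(t)\varepsilon_{a,t}$ and $V=\sum\delta(t)^2$, summing over the pulls of $a$ up to round $s$. The likelihood ratio is $\ell=d\mathbb P_\nu/d\mathbb P_{\nu'}=e^{-M+V/2}$. The exponential martingale has mean one, so

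$$\mathbb E_\nu[\mathbf 1_E\ell]\le e^I\,\mathbb E_\nu e^{-M-V/2}=e^I.$$

By Cauchy–Schwarz, $\mathbb P_\nu(E)^2\le\mathbb E_\nu[\mathbf 1_E\ell]\,\mathbb E_\nu[\mathbf 1_E/\ell]\le e^I\mathbb P_{\nu'}(E)$. ∎

### C.1 Proof of Lemma 1

**The term $\sqrt{KT}$.** By Theorem 15.2 of [15], if $T\ge K-1$, every policy has regret at least $\sqrt{(K-1)T}/27$ on some stationary unit-variance Gaussian instance with means in $[0,1]$.

**The term $K^{d+1}$.** Give a uniformly random arm the mean $t^d$, and all other arms the mean 0. Until that arm is pulled, the history has the same law as on the all-zero instance. So with probability at least $1/2$, it is not pulled in the first $\lfloor K/2\rfloor$ rounds. The expected regret is at least $\frac12\sum_{t\le K/2}t^d\ge cK^{d+1}$.

**The term $K\rho$.** We may assume $d\ge2$ and $K\le H$, since otherwise $K\rho\le K^{d+1}$. Put $t_0=\lfloor T/2\rfloor$, $\kappa=3^{-d}/5$ and $c_1=2^{-d-1}\kappa$. Define

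$$f(t)=t^{d-1}(t/t_0-1),\qquad q(t)=\kappa\rho\,(t/t_0)^d.$$

The base instance $\nu$ has $\mu_1=0$, and its other means are as follows.

- If $K=2$, let $\mu_2=f-q$, and put $s=t_0$.
- If $K\ge3$, let $\mu_2=f$ and $\mu_a=f-q$ for $a\ge3$, and put $s=T$.

At least $K/3$ arms have mean $f-q$. For $t\le s$, their gap is $\max\{-f(t),0\}+q(t)$. This is at least $t^{d-1}/2$ for $t\le t_0/2$, and at least $2c_1\rho$ for $t_0/2<t\le s$.

If $\mathbb E_\nu\mathcal R>c_1K\rho/6$, we are done. Otherwise one of these arms, say $a$, has expected cost at most $c_1\rho/2$. Let $E$ be the event that its cost up to round $s$ is at most $c_1\rho$. Markov's inequality gives $\mathbb P_\nu(E)\ge1/2$.

On $E$, arm $a$ is not pulled in $(t_0/2,s]$, and its earlier pulls satisfy $\sum t^{d-1}\le\rho=H^{d-1}$. Each of them thus has $t\le H$, and $\sum t^{2d}\le H^{2d}$.

Let $\nu'$ change $\mu_a$ to $f+q$. All coefficient norms are at most 2. On $E$, by (1) and $t_0\ge T/3$,

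$$\sum_{t\le s:A_t=a}(2q(t))^2\le4\kappa^2\rho^2(H/t_0)^{2d}\le4\kappa^29^dL\le L/5.$$

Lemma 3 gives $\mathbb P_{\nu'}(E)\ge e^{-L/5}/4$.

If $K\ge3$, then under $\nu'$ arm $a$ beats every other arm by at least $\kappa\rho$ in all rounds $t\ge t_0$. Hence $\mathbb E_{\nu'}\mathcal R\ge cT^{4/5}\rho\ge cK\rho$, because $K\le H\le T^{4/5}$.

If $K=2$, consider the rounds $t\in(t_0/2,t_0]$ with $t_0-t\le c_1\rho T^{2-d}$. In these rounds $|f(t)|\le T^{d-2}(t_0-t)\le c_1\rho$, so under $\nu'$ arm 2 is better by at least $c_1\rho$.

- For $d\in\{2,3\}$, there are at least $cT^{1/5}$ such rounds, and $e^{-L/5}=T^{-1/5}$.
- For $d\ge4$, the round $t_0$ qualifies, and $L=1$.

In both cases $\mathbb E_{\nu'}\mathcal R\ge c\rho$. ∎

### C.2 Proof of Lemma 2

Let $\pi\in\Pi(R)$. Let $\nu$ have $\mu_1(t)=t^d$ and all other means 0. Put

$$Y_a=\sum_{t:A_t=a}\max\{t,\tau_0\}^d.$$

Then $\sum_{a\ge2}\mathbb E_\nu Y_a\le R+\tau_0^{d+1}=2R$. So for some $a\ge2$, the event $E=\{Y_a\le8R/K\}$ has probability at least $1/2$.

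On $E$, every pull of $a$ has $\tau_0\le\max\{t,\tau_0\}\le8\tau_1$. Hence, for every $j$,

$$\sum_{t:A_t=a}t^{2j}\le Y_a\max\{\tau_0^{2j-d},(8\tau_1)^{2j-d}\}\le Ce_j^{-2}.$$

Choose $j$ maximizing $|v_j|e_j$, and let $\nu'$ change $\mu_a$ to $e_jt^j$. This is admissible because $e_j\le1$. It moves the target $v^\top\theta_{1a}$ by $|v_j|e_j$.

Let $E'$ be the event that the estimate is within $|v_j|e_j/2$ of the target under $\nu$. If $\mathbb P_\nu(E')\le3/4$, the risk at $\nu$ is at least $|v_j|e_j/8$. Otherwise $\mathbb P_\nu(E\cap E')\ge1/4$, and Lemma 3 gives $\mathbb P_{\nu'}(E')\ge e^{-C}/16$. The risk at $\nu'$ is then at least $c|v_j|e_j$. Finally, $|v_j|e_j\ge\sum_i|v_i|e_i/(d+1)$. ∎

## Appendix D. Proof of Theorem 5

**The design.** Fix $\eta\in(0,1/2)$. Put $M=\eta^{-2}$ and $n=\lfloor\sqrt{R/(S(1+7\eta))}\rfloor$, so that $T^{1/4}\ll n\ll T$. Define

$$I_1=(\eta n,n],\qquad I_2=(n,Mn],\qquad I_3=(Mn,2Mn],\qquad I_4=(2Mn,\,2Mn+\eta^3n].$$

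Remove from these sets the $O(\log T)$ rounds belonging to probes of the form $(h,1)$ or $(h,2)$.

Run SPOT with its measurement probes replaced by the following schedule. Let $b$ be an arm that is active in round $\lfloor\eta n\rfloor$, and let $a$ be the other arm. Play $a$ on $I_1\cup I_4$ and $b$ on $I_2\cup I_3$. Estimate each mean by the line through the two points (average time, average outcome) from its two sets.

**Its regret.** All gaps are at most $2S(1+t)$. So $I_1$ costs at most $(1+o(1))Sn^2$, and $I_4$ costs at most $(6\eta+o(1))Sn^2$.

On $G$, either $a$ is inactive in round $\lfloor\eta n\rfloor$, in which case $b$ is optimal from then on, or (6) bounds the difference of the slopes by $C\gamma/(\eta n)$. In both cases, $I_2\cup I_3$ costs $O_\eta(\gamma n)=o(n^2)$.

By Appendix B, the remaining rounds and the event $G^c$ contribute $O(\sqrt T)=o(n^2)$. The expected regret is thus at most $(1+6\eta+o(1))Sn^2$, which is at most $R$ for large $T$.

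**Its error.** Condition on the identity of $b$, and let $\bar\xi_i$ be the noise average on $I_i$. The intercept error of arm $a$ is $(1+z)\bar\xi_1-z\bar\xi_4$ for some $0\le z\le\eta^2$. The second term has expected absolute value $O(\sqrt{\eta/n})$. The expected absolute error is $O(\eta/\sqrt n)$ for the intercept of $b$, and $O_\eta(n^{-3/2})$ for both slopes.

The noise laws have variance at most $\sigma^2$ and uniformly bounded third moments. Along any sequence of such laws with convergent variances, the central limit theorem and uniform integrability apply. Hence, uniformly over instances,

$$\mathbb E|\bar\xi_1|\le\frac{\sqrt{2/\pi}\,\sigma+o(1)}{\sqrt{(1-\eta)n}}.$$

Letting $T\to\infty$ and then $\eta\to0$ proves the upper bound.

**The lower bound.** Fix $0<S'<S$, and put $x_0=\min\{S',\sqrt{S^2-S'^2}\}$. Consider $\mu_1(t)=S't$ and $\mu_2(t)=x-S't$, with $\mathcal N(0,\sigma^2)$ noise. For $|x|\le x_0$, this instance lies in $\mathcal E_1$, and $\Delta_2(t)\ge S'(2t-1)$.

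If arm 2 is pulled $N$ times, the regret is at least $S'N^2$. Every $\pi\in\Pi(R)$ therefore satisfies $\mathbb E_xN\le\sqrt{R/S'}$ for $|x|\le x_0$.

Give $x$ a centered Gaussian prior with variance $R^{-1/4}$. The event $|x|>x_0$ has probability smaller than any power of $1/T$, so $\mathbb EN\le\sqrt{R/S'}+o(1)$. The posterior of $x$ is Gaussian with variance $(R^{1/4}+N/\sigma^2)^{-1}$. By Jensen's inequality, every estimator $\hat x$ satisfies

$$\mathbb E|\hat x-x|\ge\sqrt{2/\pi}\,\big(R^{1/4}+\mathbb EN/\sigma^2\big)^{-1/2}\ge(1-o(1))\sqrt{2/\pi}\;\sigma\,(S'/R)^{1/4}.$$

Take $\hat x$ to be minus the estimated intercept of $\theta_{12}$, clipped to $[-x_0,x_0]$. For $|x|\le x_0$, its error is at most $\|\hat\theta_{12}-\theta_{12}\|_1$. The values $|x|>x_0$ contribute at most $2\,\mathbb E[|x|\mathbf 1\{|x|>x_0\}]=o(R^{-1/4})$. The displayed bound thus holds for $\mathcal M_{\ell_1}(R)$. Letting $S'\uparrow S$ completes the proof. ∎
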